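# A Short Proof of the NP-Hardness of Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo and Chen proved that penalized least squares is NP-hard whenever the penalty satisfies four conditions. We derive their theorem, under the same conditions, from one inequality in two real variables. The proof of the inequality has two cases and uses no calculus, rounding or induction. A separate argument shows that approximate minimization with rational data is NP-hard for every nondecreasing penalty that is not convex. That argument also applies to least absolute deviations regression.

**Keywords:** NP-hardness; penalized least squares; nonconvex penalty; exact cover; least absolute deviations

**AMS Subject Classification:** 68Q17; 62J07; 90C26

## 1. Introduction

Nonconvex penalties are a standard tool for variable selection [1]. Huo and Chen [2, Theorem 3.1] gave four conditions on a penalty under which global minimization of the penalized residual sum of squares is NP-hard. Their conditions require neither concavity nor continuity. This paper gives a shorter proof of that theorem.

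We give each coefficient $u$ a partner $v$, and we add one observation that pulls $u+v$ towards a constant $\tau_0$. Such pairs are not new. They appear in Alexeev and Ward [3], whose objective has the same shape as ours, and in Ge, Jiang and Ye [4] and Chen, Ge, Wang and Ye [5]. Our contribution is the analysis: under the four conditions, a fixed weight makes $(\tau_0,0)$ and $(0,\tau_0)$ the *exact* minimizers of the cost of a pair. Each pair is then a binary variable, and the theorem follows at once.

Section 2 fixes the problem and reviews earlier proofs. Section 3 states the theorem and an extension. Section 4 treats absolute deviations, and Section 5 compares the arguments. Appendix A contains the whole proof of the main theorem. Appendix B proves the extension and is not needed for Appendix A.

## 2. Problem Formulation

Fix a penalty $p:[0,\infty)\to[0,\infty)$ and a number $\lambda_0>0$. Given $\Phi\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, the problem is

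$$
\text{(PLS)}\qquad \min_{x\in\mathbb R^n}\ f(x)=\|y-\Phi x\|_2^2+\lambda_0\sum_{i=1}^n p(|x_i|).
$$

Its decision form asks, for a given $M$, whether $f(x)\le M$ for some $x$. As in [2], the data in Theorem 3.1 may contain fixed real constants determined by $p$ and $\lambda_0$. Theorem 3.3 uses rational data only.

### 2.1. Penalty Functions and Earlier Proofs

Familiar nonconvex penalties include the $\ell_0$ penalty $I(x\ne0)$, the hard-threshold and SCAD penalties [1], the bridge penalty $x^\alpha$ with $0<\alpha<1$, and the Nikolova penalty $x/(1+x)$. The hardness proofs closest to ours are the following.

- Huo and Chen [2] adapt Natarajan's reduction from exact cover by 3-sets [6]. They compare an arbitrary vector with a hypothetical cover, row by row, using two lemmas about arbitrarily many variables. Nguyen et al. [7] review earlier analyses of the $\ell_0$ case and give another proof for it.
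- Alexeev and Ward [3] use pairs for penalties that are constant beyond some point. They choose a weight depending on the instance, show that a good solution is nearly binary, and bound the error made in rounding it.
- Chen, Ge, Wang and Ye [5] use pairs for $\ell_0$ and bridge penalties. For the latter, they count stationary points to show that an auxiliary function has a unique minimizer. Bian and Chen [8] prove hardness for a further class of regularizers.
- Chen et al. [9] treat nondecreasing penalties that are concave but not linear on some interval $[0,\tau]$, and obtain strong inapproximability. Their basic hardness theorem, which also assumes smoothness, rests on five lemmas and a rounding step.

## 3. NP-Hardness for PLS Estimators

**Theorem 3.1 (Huo and Chen [2]).** *Problem (PLS) is NP-hard if there are constants $\tau_0>0$ and $c>0$ for which the following hold.*

- *C1. $p(0)=0$, and $p$ is nondecreasing.*
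- *C2. $p(x)\ge p(\tau_0)-c(\tau_0-x)^2$ for $0\le x<\tau_0$.*
- *C3. $p(x_1)+p(x_2)\ge p(x_1+x_2)$ for $0\le x_1,x_2<\tau_0$.*
- *C4. $p(x)+p(\tau_0-x)>p(\tau_0)$ for $0<x<\tau_0$.*

The proof is in Appendix A. It covers both the decision form and the search for a global minimizer. In [2], the range in C4 is printed as $0\le x<\tau_0$. The endpoint must be omitted, since the inequality at $x=0$ contradicts $p(0)=0$.

The conditions admit penalties outside the classes of [3], [5] and [9]. For example, let $p(0)=0$ and
$$p(x)=2+\min\{x^2,1\}+\max\{x-4,0\}\qquad(x>0).$$
Then C1–C4 hold with $\tau_0=2$ and $c=3$, although $p$ is unbounded and is concave on no interval $[0,\tau]$.

In our reduction, $\Phi$ and $y/\tau_0$ have bounded integer entries. This gives the following.

**Corollary 3.2.** *For the $\ell_0$, hard-threshold and SCAD penalties, finding a global minimizer of (PLS) is NP-hard even when $\Phi$ and $y$ have bounded integer entries.*

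Indeed, each of these penalties satisfies C1, is concave, and equals a positive constant on some $[b,\infty)$. Take an integer $\tau_0>b$. Then C2 holds with $c=p(\tau_0)/(\tau_0-b)^2$. Concavity and $p(0)=0$ give C3. A concave function that is not affine on $[0,\tau_0]$ lies strictly above its chord in the interior, which gives C4.

If $\tau_0$ is irrational, the responses in our reduction are irrational too. The next theorem removes the need for real constants, and it dispenses with C2 and C3. It is proved in Appendix B.

**Theorem 3.3.** *Let $p$ be nondecreasing and not convex. There is a constant $\eta>0$ such that finding $x$ with $f(x)<\inf f+\eta$ is NP-hard. This holds even when the entries of $\Phi$ and $y$ come from a fixed finite set of rational numbers.*

We use approximate minimizers because a discontinuous $f$ need not attain its infimum. Conditions C1 and C4 give $2p(\tau_0/2)>p(0)+p(\tau_0)$, so Theorem 3.3 applies to every penalty of Theorem 3.1. It also applies to the bridge and Nikolova penalties, whose hardness is known from [5] and [2], respectively.

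## 4. Least Absolute Deviations Regression

Appendix B works for absolute residuals as well as squared ones, and so also proves the following.

**Theorem 4.1.** *Theorem 3.3 remains true for $f(x)=\|y-\Phi x\|_1+\lambda_0\sum_i p(|x_i|)$.*

The corresponding results in [2, Theorem 4.1] and [9] assume that $p$ is concave near the origin.

## 5. Discussion and Conclusion

In [2], the same rows of $\Phi$ both express the covering equations and force the coefficients to be binary. A row can contain arbitrarily many coefficients, and each coefficient is shared by three rows. This is why that proof needs inequalities for many summands, a division of each penalty among rows, and a comparison with a reference cover.

Giving the two tasks to different rows removes those steps. The penalty is examined only on disjoint pairs, where C3 and C4 apply as stated. In contrast with [3], [5] and [9], there is also no rounding to control and no auxiliary minimizer to locate by calculus.

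We have not found Theorem 3.3 in the literature at this generality. It gives only a constant additive gap, whereas [9] obtains a polynomially growing gap for penalties that are concave near the origin.

## Appendix A. Proof of Theorem 3.1

An instance of *exact cover by 3-sets* consists of a finite set and $N$ of its three-element subsets. Let $A$ be the incidence matrix, with a row for each element and a column for each subset. Deciding whether $Az=\mathbf 1$ for some $z\in\{0,1\}^N$ is NP-complete [10, problem SP2].

Fix a positive integer $k$ with $k^2>\lambda_0c$. Write $x=(u,v)\in\mathbb R^N\times\mathbb R^N$ and put

$$
\Phi=\begin{pmatrix}A&0\\ kI&kI\end{pmatrix},\qquad
y=\tau_0\begin{pmatrix}\mathbf 1\\ k\mathbf 1\end{pmatrix},\qquad
M=N\lambda_0p(\tau_0).
$$

The construction takes polynomial time, and the objective is

$$
f(u,v)=\|\tau_0\mathbf 1-Au\|_2^2+\sum_{j=1}^N g(u_j,v_j),\tag{A1}
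$$

where
$$g(a,b)=k^2(\tau_0-a-b)^2+\lambda_0\,[\,p(|a|)+p(|b|)\,].$$

**Lemma A.1.** *For all real $a,b$ we have $g(a,b)\ge\lambda_0p(\tau_0)$, with equality exactly at $(\tau_0,0)$ and $(0,\tau_0)$.*

*Proof.* Both points give equality, since $p(0)=0$. Let $s=|a|+|b|$.

If $s<\tau_0$, then $\tau_0-a-b\ge\tau_0-s>0$. The choice of $k$ and C3, followed by C2, give
$$
g(a,b)>\lambda_0\,[\,c(\tau_0-s)^2+p(s)\,]\ge\lambda_0p(\tau_0).
$$

If $s\ge\tau_0$, let $w=\tau_0|a|/s\in[0,\tau_0]$ (the same rescaling occurs in [2]). Then $w\le|a|$ and $\tau_0-w\le|b|$, so C1 and C4 give
$$
g(a,b)\ge k^2(\tau_0-a-b)^2+\lambda_0\,[\,p(w)+p(\tau_0-w)\,]\ge\lambda_0p(\tau_0).
$$
Equality requires $a+b=\tau_0$ and, by C4, $w\in\{0,\tau_0\}$. The latter means that $a=0$ or $b=0$. $\square$

By (A1) and the lemma, $f\ge M$ everywhere. Equality holds exactly when $u=\tau_0z$ and $v=\tau_0(\mathbf 1-z)$ for some $z\in\{0,1\}^N$ with $Az=\mathbf 1$. Thus $f(x)\le M$ has a solution if and only if an exact cover exists. In that case, every global minimizer gives the cover $z=u/\tau_0$. This proves Theorem 3.1. $\blacksquare$

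## Appendix B. Proof of Theorems 3.3 and 4.1

Let $q=2$ for Theorem 3.3 and $q=1$ for Theorem 4.1. We use a symmetric cost for each pair,

$$
G(u,v)=|k(t-u-v)|^q+|\varepsilon(u-v)|^q+\lambda_0\,[\,p(|u|)+p(|v|)\,],\qquad \mu=\inf G.
$$

The second term is the usual Tikhonov device for favouring the smallest of several minimizers.

**Lemma B.1.** *There are positive rationals $t,k,\varepsilon$ and positive reals $r,\eta$ such that*
$$G(u,v)<\mu+\eta\quad\Longrightarrow\quad r<|u-v|<\tfrac52r.$$

*Proof.* We first find $a,b,w\ge0$ with

$$
t:=a+b\in\mathbb Q,\qquad w<t/2,\qquad p(a)+p(b)<2p(w).\tag{B1}
$$

A nondecreasing midpoint-convex function is convex: the convexity inequality holds at the dyadic subdivision points of any interval, and extends to the other points by approaching them from the right. Hence there are $0\le a<b$ with $p(a)+p(b)<2p(w)$, where $w=(a+b)/2$.

If $p(b+)=p(b)$, increase $b$ slightly, keeping $a$ and $w$. Otherwise replace $(a,w,b)$ by $(b,b+h,b+3h)$ for small $h>0$, noting that
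$$2p(b+h)-p(b)-p(b+3h)\to p(b+)-p(b)>0\qquad(h\downarrow0).$$
In either case all sufficiently small perturbations work, so we can make $t$ rational. This gives (B1).

Put $\delta=t/2-w$ and choose a positive integer $k$ with $(k\delta)^q\ge2\lambda_0p(w)$. Let $G_0$ be $G$ without its $\varepsilon$ term, and define
$$\gamma=\inf G_0,\qquad \gamma(\rho)=\inf\{G_0(u,v):|u-v|\le\rho\}.$$

If $|u-v|\le\delta$, then either $|t-u-v|\ge\delta$ or $\min\{u,v\}>w$. Both alternatives give $G_0(u,v)\ge2\lambda_0p(w)>G_0(a,b)$. Therefore $\gamma(\delta)>\gamma$.

Next, let $\pi$ be the nearest-point projection onto $[0,t]$. Then $|\pi(u)|\le|u|$ and
$$|t-\pi(u)-\pi(v)|=|\pi(t-u)-\pi(v)|\le|t-u-v|.$$
Projecting both coordinates therefore cannot increase $G_0$, so $\gamma(\rho)=\gamma$ for $\rho\ge t$. It follows that some $r\in\{\delta,2\delta,4\delta,\dots\}$ satisfies $\gamma(r)>\gamma(2r)=\gamma$.

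Choose a rational $\varepsilon>0$ with $(\frac52\varepsilon r)^q\le\gamma(r)-\gamma$. Since $\gamma(2r)=\gamma$, we have $\mu\le\gamma+(2\varepsilon r)^q$. On the other hand, $G(u,v)\ge\gamma+(\frac52\varepsilon r)^q$ whenever $|u-v|\le r$ or $|u-v|\ge\frac52r$. Take $\eta=(\frac52\varepsilon r)^q-(2\varepsilon r)^q$. $\square$

Decrease $\eta$ if necessary so that $\eta\le(r/2)^q$. All these constants depend only on $p$, $\lambda_0$ and $q$.

We reduce from *positive one-in-three satisfiability*: given three-element subsets of $\{1,\dots,N\}$, decide whether some set meets each of them in exactly one element. This problem is NP-complete [11], [10, problem LO4].

Following a standard step, adjoin a common new index $0$ to every triple. The instance is solvable if and only if the indices $0,\dots,N$ have a *balanced signing*, meaning one with two plus signs and two minus signs in each quadruple. To see this, reverse all signs if necessary so that $0$ is positive, and take the other positive indices as the set.

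As in [5], we couple the pairs through their differences $d_j=u_j-v_j$. With $Q$ ranging over the quadruples, let

$$
f=\sum_{j=0}^N G(u_j,v_j)+\sum_Q\Big|\sum_{j\in Q}d_j\Big|^q .
$$

This is an instance of the required form, built in polynomial time, with data in $\{0,\pm1,\pm\varepsilon,k,kt\}$. Clearly $f\ge(N+1)\mu$.

Suppose that a balanced signing exists. For any $(u,v)$, assign $(u,v)$ to the positive indices and $(v,u)$ to the negative ones. The second sum vanishes, so $f=(N+1)G(u,v)$. Hence $\inf f=(N+1)\mu$.

Now take any point with $f<(N+1)\mu+\eta$. Every pair has $G(u_j,v_j)<\mu+\eta$, so $r<|d_j|<\frac52r$ by the lemma. Every quadruple has $|\sum_{j\in Q}d_j|<r/2$. Three differences of the same sign in $Q$ would make this absolute value exceed $3r-\frac52r=r/2$. The signs of the $d_j$ therefore form a balanced signing.

Thus the satisfiability instance is decided by finding a point with $f<\inf f+\eta$ and checking whether its differences give a balanced signing. This proves both theorems. $\blacksquare$

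## References

[1] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Amer. Statist. Assoc. 96 (2001), pp. 1348–1360.

[2] X. Huo and J. Chen, *Complexity of penalized likelihood estimation*, J. Stat. Comput. Simul. 80 (2010), pp. 747–759.

[3] B. Alexeev and R. Ward, *On the complexity of Mumford–Shah type regularization, viewed as a relaxed sparsity constraint*, 2010, arXiv:1001.2952.

[4] D. Ge, X. Jiang and Y. Ye, *A note on the complexity of $L_p$ minimization*, Math. Program. 129 (2011), pp. 285–299.

[5] X. Chen, D. Ge, Z. Wang and Y. Ye, *Complexity of unconstrained $L_2$–$L_p$ minimization*, Math. Program. 143 (2014), pp. 371–383.

[6] B.K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput. 24 (1995), pp. 227–234.

[7] T.T. Nguyen, C. Soussen, J. Idier and E.-H. Djermoune, *NP-hardness of $\ell_0$ minimization problems: revision and extension to the non-negative setting*, in 13th International Conference on Sampling Theory and Applications, Bordeaux, 2019.

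[8] W. Bian and X. Chen, *Optimality and complexity for constrained optimization problems with nonconvex regularization*, Math. Oper. Res. 42 (2017), pp. 1063–1084.

[9] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin, *Strong NP-hardness for sparse optimization with concave penalty functions*, in Proceedings of the 34th International Conference on Machine Learning, PMLR 70, 2017; arXiv:1501.00622.

[10] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, San Francisco, 1979.

[11] T.J. Schaefer, *The complexity of satisfiability problems*, in Proceedings of the 10th ACM Symposium on Theory of Computing, 1978, pp. 216–226.
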